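# From Rank Profiles to Latent Modules: A Short Proof of Identification in Hierarchical Selection Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2026) describe a reasoning trace through a hierarchy of discrete latent selection variables. Their main theorem states that the law of the trace determines these variables and the graph connecting them. We give a short, elementary proof based on one invariant, the **rank profile**, which records the nonnegative ranks of conditional probability tables. One identity shows that a suitable pure parent has the same ranks as its latent child. Two explicit matrices, one diagonal and one block diagonal, then recover the edges at every level. The proof covers shared parents, arbitrary depth and zero probabilities. It does not need the no-twins, maximality, coarseness or comparison-support assumptions of the original theorem.

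## 1 Introduction

A model can reuse the steps of a reasoning trace only if the data determine what those steps are. Kong et al. (2026) make this precise with a hierarchical latent selection model. Their account of post-training rests on an identification theorem: two such models that satisfy eight conditions and induce the same law of traces have the same latent variables, up to relabeling, and the same graph. This is their Theorem 3.1, stated formally in their Appendix C.

Their proof is the only one we know of. It searches for inclusion-minimal conditioning sets that cause a rank drop, and uses d-separation and two faithfulness assumptions to match these sets with co-parents. It then builds the latent states using two conditional independence statements, and repeats the argument with the recovered level in place of the tokens. (Appendices A and B cover related work and compare the proofs.)

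We instead ask how large the rank of a table can be on a given graph. Rank faithfulness makes this maximum observable. Because it is a maximum over all mechanisms, we can evaluate it with the simplest ones, in which each latent variable copies one of its parents. Our contributions are:

1. **One identity for all levels.** Pure parents stand in for their children in rank computations (Lemma C.5(a)). The induction passes a table of integers upward and needs no conditional independence among latent variables.
2. **Two explicit tests for the graph.** Pairwise ranks find one pure parent for each latent variable, and an increase in rank detects each remaining edge (Lemma C.6).
3. **The full theorem under fewer assumptions.** Theorem C.2 has the original conclusion, and its proof invokes no outside theorem.

## 2 Traces as Samples from a Selection Hierarchy

### 2.1 The Model

We write the model of Kong et al. (2026, Section 2 and Figure 2) in formulas. All variables have finitely many states.

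**Graph $G$.** The latent variables form levels $\mathbf S_1,\dots,\mathbf S_L$, and the observed tokens $\mathbf D=(D_1,\dots,D_T)$ form level $L+1$. Edges run from level $l+1$ to level $l$. Every token and every latent variable has a child. The child of each level-1 variable is the problem descriptor $\mathbf P$. A parent is *pure* if it has only one child.

**Observed law $Q$.** The tokens are the roots of $G$, so before selection they are independent, with laws $\pi_t$. Each latent variable is a function of its parents, hence of $\mathbf D$. Conditioning on $\mathbf P=p$ gives

$$
Q(\mathbf d)\ \propto\ h\big(\mathbf S_1(\mathbf d)\big)\prod_{t}\pi_t(d_t),
\qquad h(\mathbf s)=\Pr(\mathbf P=p\mid \mathbf S_1=\mathbf s). \tag{1}
$$

A mixture over descriptors has the same form, with another $h\ge 0$.

**Cardinalities.** For any token or latent variable $X$, let $|X|$ be the number of its states that occur under $Q$. We call these its *observed states* and label them $1,\dots,|X|$.

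### 2.2 Component-wise Identification

**Definition 2.1 (Equivalent models).** Two models with graphs $G,\hat G$ and the same observed law $Q$ are *equivalent* if there is a level-preserving isomorphism $S\mapsto\hat S$ from $G$ to $\hat G$ that fixes the tokens, and $\hat S=\phi_S(S)$ holds $Q$-almost surely for bijections $\phi_S$ between observed states.

After relabeling, equivalent models have the same joint law of tokens and latent variables. They therefore have the same local conditionals under that law.

## 3 Theoretical Framework: Ranks → Graph → States

### 3.1 Identification: Why do ranks reveal the hierarchy?

**Theorem 3.1 (Informal: Identification of the latent hierarchy; Kong et al., 2026).** *Under Condition C.1, the observed law determines the latent variables and their adjacency, up to relabeling the states of each variable.*

Appendix C contains the formal statement and the complete proof.

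> **Intuition for Condition C.1**
>
> - **Anchors.** Each latent variable has a pure parent with more observed states than itself. We call such a parent an *anchor*.
> - **No accidental low rank.** The observed tables have the largest ranks that the graph allows.
> - **Signatures.** Once the edges into a level are known, a prescribed comparison of conditional laws separates its states.

**Interpretation.** An anchor affects the rest of the graph only through its child. It also has enough states to imitate that child, with one to spare. The table of two anchors of different variables is therefore rank deficient, whereas two parents of one variable can have a table of full rank. The spare state detects edges: a co-parent can switch it on and add a new block to the anchor's table.

### 3.2 A Concrete Example

Let $A_1$ range over the twelve words in $\{0,1,2\}^3$ that contain both a 1 and a 2. Let $Y\in\{1,2,3\}$ and $A_2\in\{0,1,2,3\}$. The three tokens are uniform, except that the word $120$ has double weight. Let $Z_1$ be the $Y$-th letter of $A_1$, let $Z_2=\min(A_2,2)$, and select on $Z_1=Z_2\neq0$. Then $|A_1|=12$, $|Y|=|A_2|=3$ and $|Z_1|=|Z_2|=2$.

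| Table | Nonnegative rank |
|---|---|
| $A_2$ against $A_1$, $Y$, or both | 2 |
| $Y$ against $A_1$ or $(A_1,A_2)$ | 3 |
| $A_1$ against $(Y,A_2)$ | 6 |

These are the largest possible values, namely $|Z_2|$, $|Y|$ and $|Y||Z_2|$. For the last two lower bounds, subtract the suitably scaled rows of words such as $121$ and $120$. This isolates a single pair of position and letter. The model satisfies Condition C.1.

Among the rank-deficient pairs, $\{A_1,A_2\}$ has the most states, so it supplies the anchors. Adding $Y$ to the columns raises the rank of $A_1$ from 2 to 6 and leaves the rank of $A_2$ at 2. Thus $Y$ is a parent of $Z_1$ only.

## 4 Conclusion

The graph of a selection hierarchy can be read from its rank profile. Anchors carry that profile from each level to the next, so the same two tests recover every level.

**Limitations and future work.** Like the original theorem, the result concerns exact laws and gives no sample bound. It keeps two strong assumptions of Kong et al.: rank faithfulness, and the signature condition, which supplies the states once the edges are known. Deriving the signature condition from a more primitive assumption would be a useful next step.

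## References

- Chen, Z., et al. (2024). Learning discrete latent variable structures with tensor rank conditions. arXiv:2406.07020.
- Cohen, J. E., and Rothblum, U. G. (1993). Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra and its Applications* 190, 149–168.
- Dai, H., et al. (2025). Latent variable causal discovery under selection bias. arXiv:2512.11219.
- Gu, Y. (2025). Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897.
- Huang, B., Low, C. J. H., Xie, F., Glymour, C., and Zhang, K. (2022). Latent hierarchical causal structure discovery with rank constraints. *NeurIPS*.
- Kim, D. S., and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. arXiv:2609.32926.
- Kong, L., Chen, G., Huang, B., Xing, E. P., Chi, Y., and Zhang, K. (2024). Learning discrete concepts in latent hierarchical models. *NeurIPS*. arXiv:2406.00519.
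- Kong, L., Xie, S., et al. (2025). Beyond the black box: Identifiable interpretation and control in generative models via causal minimality. arXiv:2512.10720.
- Kong, L., Liu, X., et al. (2026). From reasoning traces to reusable modules: Understanding compositional generalization in language model reasoning. *ICML*. arXiv:2606.18089.
- Zheng, Y., Tang, Z., Qiu, Y., Schölkopf, B., and Zhang, K. (2024). Detecting and identifying selection structure in sequential data. arXiv:2407.00529.

## Appendix A. Related Work

**Rank methods for latent common causes.** Huang et al. (2022) recover linear hierarchies from rank constraints. Kong et al. (2024) treat discrete hierarchies using the nonnegative rank studied by Cohen and Rothblum (1993). Letting a pure measurement stand in for a latent variable is an established device in this literature; see, for example, Chen et al. (2024).

**Pure neighbors first, other edges second.** Gu (2025) identifies a discrete bipartite graph by finding pure children through low-rank unfoldings, and then detecting the other edges through larger ranks. Lemma C.6 follows this plan. Kim and Zhou (2026) recover factor structures with unique children from the cliques of a parent-sharing graph. Our counting step is the familiar comparison of an independent set with a clique cover.

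**Structure under selection.** Zheng et al. (2024) identify selection structure in sequences, and Dai et al. (2025) extend linear rank constraints to selected data. Kong et al. (2025) study identification in hierarchical selection models of concepts.

**Positioning.** The theorem, its conditions, the rank bottleneck at a pure parent, and the recovery of states from signatures are due to Kong et al. (2026). What we add is the exact identity and the two constructions of Lemma C.5, together with the induction on rank profiles.

## Appendix B. Detailed Comparison with Kong et al. (2026)

**Comparison of assumptions.** Condition C.1 keeps the original numbering. We omit the coarseness requirement in (iv), the comparison-support requirement in (v), no-twins (vii) and maximality (viii).

The original wording of (ii) allows several readings, and the proof works under each of the following.

- *A constraint may concern one conditioning value or all of them.* The comparison class is invariant under permuting each token's observed states, so a bound entailed at one value is entailed at all.
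- *Cardinalities may be counted before or after selection.* Our comparison models respect both counts.
- *Every observed state may be required to occur.* The models built in Lemma C.4 are limits of models with this property. Let each latent node with no parent in state 0 output a uniform observed state with probability $\varepsilon$, and add $\varepsilon$ to the top-level weight on observed states. A bound on nonnegative rank survives the limit, by normalizing one factor of each rank-one term and using compactness.

**Comparison of proofs.** We need no search over conditioning sets and neither of the two conditional independence statements in the original Step 2. We use d-separation once, only to exclude constant variables. Our route also avoids two steps of the original argument that need further justification.

First, its Step 1 asserts that leaving a co-parent $Y$ out of the conditioning set destroys the rank drop at an anchor $A$ of $S$. However, that table has nonnegative rank at most $|Y||S|$ for every choice of mechanisms, and this can be smaller than $|A|$. In Section 3.2 the unconditional table of $A_1$ has rank $6<12$. The minimal conditioning set is thus empty, although $Y$ is a co-parent.

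Second, its induction treats a recovered level like the tokens, but latent variables with shared parents need not be independent before selection. In its Figure 2, the nodes $S_{2,1}$ and $S_{2,4}$ remain d-connected through $D_2,D_4,D_5$ given $S_{1,1},S_{2,2},S_{2,3}$. Our induction requires no Markov or faithfulness property of a recovered level.

## Appendix C. Identification Theory

### C.1 Formal Theorem 3.1

**Condition C.1 (Identification conditions).**

**(i) Faithfulness.** Each conditional independence among tokens under $Q$ corresponds to a d-separation in $G$, with $\mathbf P$ added to the conditioning set.

**(ii) Rank faithfulness.** Let $\mathbf X,\mathbf Y,\mathbf C$ be disjoint sets of tokens. If all tables $Q(\mathbf X,\mathbf Y\mid\mathbf C=\mathbf c)$ have nonnegative rank at most $r$, the same holds for the observed law of every structural model on $G$ with the same cardinalities. Here this means a model with the same state spaces in which each $X$ lies in $\{1,\dots,|X|\}$ after selection.

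**(iii) Restricted choice sets.** Each latent variable has a state that does not occur under $Q$.

**(iv) Deterministic selection.** Each latent variable is a function of its parents, as in (1).

**(v) Neighborhood coverage.** Each latent variable $S$ has an *anchor*, that is, a pure parent $A$ with $|A|>|S|$.

**(vi) Observable module signatures.** Let $V$ be the level below $S$. Split $\mathrm{Pa}(S)$ into its pure parents $\mathbf E$ and its other parents $\mathbf B$, and put $K=\mathrm{Pa}(\mathrm{Ch}(\mathbf B))$. For fixed $\mathbf b$, group the values $\mathbf e$ according to the law $Q(V\setminus \mathrm{Pa}(S)\mid\mathbf e,\mathbf b)$, and write $[\mathbf e]_{\mathbf b}$ for the group of $\mathbf e$. Two configurations $(\mathbf e,\mathbf b)$ of positive probability give the same state of $S$ exactly when they give the same law

$$
Q\big(V\setminus K\ \big|\ [\mathbf e]_{\mathbf b},\ \mathbf b,\ \mathbf c\big)
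$$

for every value $\mathbf c$ in the support of $K\setminus\mathrm{Pa}(S)$.

**Reading Condition C.1.** The criterion in (vi) involves only the law of $V$ and the parent sets of the level above $V$. We use nothing else about it, so any fixed convention for null conditioning events will do.

**Proof roadmap.** Lemma C.4 shows that the rank profile of the graph is observable. Lemma C.5 establishes three facts about it, and Lemma C.6 uses them to recover one level of edges. Induction finishes the proof.

**Theorem C.2 (Identification).** *If two models with $L$ latent levels satisfy Condition C.1 and have the same observed law, they are equivalent in the sense of Definition 2.1.*

### C.2 Proof of Theorem C.2

The nonnegative rank of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it. It is at most the number of rows and at most the number of columns. It does not increase when rows or columns are deleted, repeated, or multiplied by nonnegative scalars. It is additive over diagonal blocks, because the support of each rank-one summand is a rectangle and so lies in one block.

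Let $V$ be the bottom level of $G$. Let $Z_1,\dots,Z_m$ be the next level, with parent sets $N_1,\dots,N_m\subseteq V$. Let $G'$ be $G$ with $V$ deleted. Graphs keep the cardinalities of their nodes.

**Definition C.3 (Weights and rank profiles).** A *weight of $G$* is a function on $\prod_{X\in V}\{1,\dots,|X|\}$ of the form

$$
F(v)=w\big(f_1(v_{N_1}),\dots,f_m(v_{N_m})\big). \tag{2}
$$

Here each $f_j$ is any map into $\{0,1,\dots,|Z_j|\}$, and $w$ is a weight of $G'$, taken to be zero when an argument is $0$. If $V$ is the only level below $\mathbf P$, every nonnegative function is a weight. By induction, the constant 1 is always a weight.

For $X\in V$ and $R\subseteq V\setminus\{X\}$, an *$(X,R)$-slice* of a nonnegative function $F$ is a matrix of its values with rows indexed by $X$, columns indexed by $R$, and all other variables fixed. Let $\rho_F(X,R)$ be the largest nonnegative rank of such a slice. The *rank profile* of $G$ is

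$$
\rho_G(X,R)=\max\{\rho_F(X,R): F\text{ is a weight of }G\}.
$$

We write $\rho(X,Y)$ for $\rho(X,\{Y\})$.

**Lemma C.4 (The profile is observable).** *Under (i)–(iv), $\rho_G=\rho_Q$, and $\rho_G(X,Y)\ge2$ for distinct tokens $X,Y$.*

*Proof.* Restrict the true mechanisms to observed inputs, and replace their unobserved outputs by $0$. Together with $h$, they define a weight $F$. This discards only traces of probability zero, so $Q\propto F\prod_t\pi_t$ by (1). The factors $\pi_t$ only rescale the rows and columns of a slice. Hence $\rho_Q\le\rho_G$.

Conversely, every nonzero weight is proportional to the observed law of a model allowed in (ii). Take the tokens uniform on their observed states, and let $0$ denote the unused state given by (iii). Let a node output $0$ whenever a parent is $0$, and select with probability proportional to the top-level weight. Nonzero slices are multiples of conditional tables, so (ii) gives $\rho_G\le\rho_Q$.

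Finally, directed paths from $X$ and $Y$ to $\mathbf P$ first meet at a collider that is $\mathbf P$ or an ancestor of $\mathbf P$. So $X$ and $Y$ are d-connected given $\mathbf P$ and the other tokens. By (i), some $(X,Y)$-slice of $Q$ has rank at least 2. ∎

**Lemma C.5 (Three rank facts).** *Let $A_i$ be an anchor of $Z_i$ for each $i$, and put $\mathbf A_{-j}=\{A_i:i\ne j\}$.*

*(a) If $R\subseteq V\setminus N_j$ contains $A_i$ for every $Z_i\in\mathrm{Ch}(R)$, then*

$$
\rho_G(A_j,R)=\rho_{G'}\big(Z_j,\mathrm{Ch}(R)\big).
$$

*(b) If $X,Y\in N_j$ are distinct, then $\rho_G(X,Y)=\min(|X|,|Y|)$.*

*(c) If $Y\in N_j\setminus\{A_j\}$ and $|Y|\ge2$, then $\rho_G(A_j,\mathbf A_{-j}\cup\{Y\})>\rho_G(A_j,\mathbf A_{-j})$.*

*Proof.* Say that $f_i$ *copies* if $f_i=A_i$ when $A_i\le|Z_i|$, and $f_i=0$ otherwise.

(a) In an $(A_j,R)$-slice of (2), $f_j$ depends only on the row. The $f_i$ with $Z_i\in\mathrm{Ch}(R)$ depend only on the column, and the remaining $f_i$ are constant. The slice therefore arises from a $(Z_j,\mathrm{Ch}(R))$-slice of $w$ by deleting, repeating or zeroing rows and columns. This gives "$\le$". If every $f_i$ copies, each such slice of $w$ is a submatrix of an $(A_j,R)$-slice of $F$. This gives "$\ge$".

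(b) Take the constant weight $w=1$, with $f_j=\mathbf 1\{X=Y\}$ and $f_i=1$ for $i\neq j$. Then $F=\mathbf 1\{X=Y\}$, whose $(X,Y)$-slices have full rank.

(c) Put $r=\rho_G(A_j,\mathbf A_{-j})\ge1$. By (a), some weight $w$ of $G'$, written as a matrix $M$ with rows indexed by $Z_j$, has nonnegative rank $r$. Choose a nonzero row $M_s$. Let $f_i$ copy for $i\ne j$, and set

$$
f_j=\begin{cases}
A_j & \text{if } Y=1 \text{ and } A_j\le|Z_j|,\\
s & \text{if } Y=2 \text{ and } A_j=|Z_j|+1,\\
0 & \text{otherwise.}
\end{cases}
$$

Up to zero rows and columns, each $(A_j,\mathbf A_{-j}\cup\{Y\})$-slice of $F$ is

$$
\begin{pmatrix}M&0\\0&M_s\end{pmatrix},
$$

which has nonnegative rank $r+1$. ∎

**Lemma C.6 (One-level identification).** *Suppose every $Z_j$ has an anchor and $\rho_G(X,Y)\ge2$ for distinct $X,Y\in V$. Then a list of anchors $A_1,\dots,A_m$ and the corresponding parent sets $N_1,\dots,N_m$ can be found from $\rho_G$ and the cardinalities in $V$ alone.*

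*Proof.* **Step 1: Find the anchors.** Call a subset of $V$ *deficient* if $\rho_G(X,Y)<\min(|X|,|Y|)$ for all distinct $X,Y$ in it. Among the deficient sets with the most elements, choose $\mathbf A$ to maximize $\sum_{X\in\mathbf A}|X|$.

Any choice of one anchor for each $Z_j$ is a deficient set of $m$ elements, because Lemma C.5(a) gives

$$
\rho_G(A_i,A_j)=\rho_{G'}(Z_i,Z_j)\le\min(|Z_i|,|Z_j|)<\min(|A_i|,|A_j|).
$$

By Lemma C.5(b), $\mathbf A$ meets each $N_j$ at most once. The $N_j$ cover $V$, so

$$
m\le\#\mathbf A\le\sum_j\#(\mathbf A\cap N_j)\le m.
$$

Equality throughout means that $\mathbf A$ consists of one pure parent of each $Z_j$. A pure parent of $Z_j$ of largest cardinality is an anchor, so one such parent for each $j$ forms a competing deficient set. Maximality of the sum forces every member of $\mathbf A$ to have this largest cardinality. Thus $\mathbf A=\{A_1,\dots,A_m\}$ is a list of anchors.

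**Step 2: Find the other parents.** Let $Y\in V\setminus\mathbf A$, and note that $|Y|\ge\rho_G(A_1,Y)\ge2$. We claim that

$$
Y\in N_j\iff\rho_G(A_j,\mathbf A_{-j}\cup\{Y\})>\rho_G(A_j,\mathbf A_{-j}).
$$

The forward implication is Lemma C.5(c). If $Y\notin N_j$, both ranks equal $\rho_{G'}(Z_j,\{Z_i:i\neq j\})$ by Lemma C.5(a). ∎

*Proof of Theorem C.2.* We remove levels from both graphs, starting at the bottom, and maintain two properties:

1. The two bottom levels agree $Q$-almost surely, after relabeling.
2. The two graphs have the same rank profile, and it is at least 2 on every pair of distinct bottom variables.

Both properties hold at the tokens, the second by Lemma C.4.

Suppose they hold for the current graphs $G$ and $\hat G$. Lemma C.6 gives a common list of anchors $A_j$, whose children $Z_j$ and $\hat Z_j$ have the same parent set $N_j$. The criterion in (vi) is then the same in both models. So $Z_j$ and $\hat Z_j$ induce the same partition of the configurations of $N_j$ that have positive probability. That is, $\hat Z_j=\phi_j(Z_j)$ almost surely for a bijection $\phi_j$, which is property 1 for the next level.

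For any index set $I$ not containing $j$, Lemma C.5(a) gives

$$
\rho_{G'}\big(Z_j,\{Z_i\}_{i\in I}\big)
=\rho_G\big(A_j,\{A_i\}_{i\in I}\big)
=\rho_{\hat G}\big(A_j,\{A_i\}_{i\in I}\big)
=\rho_{\hat G'}\big(\hat Z_j,\{\hat Z_i\}_{i\in I}\big).
$$

This is property 2 for the next level; the bound on pairs follows by taking $I$ to be a singleton.

After $L$ steps, all latent variables and their incoming edges are matched. The remaining edges join every level-1 variable to $\mathbf P$ in both graphs. ∎
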